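# How Many Measurement Points Determine a Bayesian Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in function space compares two stochastic processes on finite sets of measurement points. To obtain a valid divergence, Ma and Hernández-Lobato let the number of points be random and unbounded. In this paper, we ask how many points are needed when the target is a ReLU Bayesian neural network with $L$ hidden layers of width $m$. Known bounds go through the pseudo-dimension and grow with the input dimension $d$. We show that $d$ can be removed.

With one hidden layer, the marginals on $3m+3$ points determine the network's law among all stochastic processes, for every weight distribution. For Gaussian weights, $m$ points do not. For deep networks on a ball, the worst-case number is of order $L^2m^2$ up to a logarithm. On a cube of large dimension, it is exponential in $L$, already at width four.

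## 1 Introduction

A Bayesian neural network (BNN) defines a distribution over functions, and several inference methods work with that distribution directly [1, 2, 3]. The KL divergence between two processes is a supremum over all finite sets of inputs. It is intractable and often infinite [4], so it is usually replaced by an average over random *measurement points*.

Sun et al. [2] use a fixed number $n$ of such points. The resulting objective might vanish at a wrong process. Ma and Hernández-Lobato [1] therefore introduce the grid-functional KL divergence, in which $n$ is random and unbounded. They prove that it separates all processes, and regard this randomization as essential.

However, most of the priors in [1] are ReLU networks of a given size. This raises a concrete question: *for such a network, at which $n$ does the fixed-size objective become a valid divergence?* One might expect $n$ to be at least the number of weights, since identifying a single network takes about that many function values. We find that identifying a *distribution* over networks can take far fewer. Our contributions are the following.

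- For one hidden layer of width $m$, we prove that $3m+3$ points suffice in every input dimension, against arbitrary variational processes and without moment assumptions. Against BNNs of the same size, $2m+2$ suffice (Proposition 2).
- We prove that $m$ points fail whenever the weights have a positive continuous density. Adding the whole training set to the measurement points does not remove the obstruction (Proposition 3).
- For deep networks, the answer depends on the shape of the domain. On a ball we give nearly matching polynomial bounds that are free of $d$ (Proposition 5). On a cube the answer can be exponential in the depth (Proposition 6).

Table 1: Worst-case number of measurement points. Here $W\asymp md+(L-1)m^2$ is the number of weights.

| Setting | Previous bound [5, 6, 7] | This paper |
|---|---|---|
| $L=1$, convex domain | $O(md\log m)$ | between $m+1$ and $3m+3$ |
| $L\ge2$, ball | $O(WL\log(Lm))$ | $O(L^2m^2\log(Lm))$; $\Omega(L^2m^2\log m)$ for large $L,m$ |
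| fixed $m\ge4$, cube, worst $d$ | unbounded | $2^{\Theta(L)}$ |

## 2 Backgrounds

**ReLU BNNs.** Let $\mathcal T\subset\mathbb R^d$ be compact and convex with nonempty interior. An *$(m,L)$-network* is a fully connected ReLU network on $\mathcal T$ with $L$ hidden layers of width $m$, biases, and an affine scalar output. For $L=1$,
$$f(\mathbf x)=c+\sum_{k=1}^m a_k(\mathbf w_k\cdot\mathbf x+b_k)_+ .$$
An *$(m,L)$-BNN* is the law of such a function under any joint distribution of the weights. It has a *positive density* if the weights have a continuous, strictly positive Lebesgue density. Gaussian priors and their posteriors under a Gaussian likelihood are examples.

**Pseudo-dimension.** The pseudo-dimension of a function class is the VC dimension of the maps $(\mathbf x,t)\mapsto 1[f(\mathbf x)>t]$. For a ReLU architecture with $W$ weights, $L$ hidden layers and $U\ge3$ units, it is $O(WL\log U)$ [7]. It is at least $d+1$, because the class contains all affine functions on $\mathcal T$.

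## 3 Problem setting and the measurement number

A stochastic process is a probability measure on $\mathbb R^{\mathcal T}$ with the product $\sigma$-algebra. Write $\mathbf f^{\mathbf X}$ for the values of $f$ on a finite set $\mathbf X$. Two processes *agree on $n$ points* if $\mathbf f^{\mathbf X}$ has the same law under both for every $\mathbf X\in\mathcal T^n$.

The **measurement number** $N(p)$ is the least $n$ such that $p$ is the only process that agrees with $p$ on $n$ points. The competitor is unrestricted: it may be a larger network, a Gaussian process, or a stochastic process generator [1]. Let $N_{m,L}(\mathcal T)$ be the supremum of $N(p)$ over all $(m,L)$-BNNs.

With training inputs $\mathbf X_{\mathcal D}$, the fixed-size objective is
$$\mathcal D_n[q\|p]=\mathbb E_{\mathbf X\sim\mathcal U(\mathcal T)^n}\,D_{KL}\big[q(\mathbf f^{\mathbf X_{\mathcal D}\cup\mathbf X})\,\|\,p(\mathbf f^{\mathbf X_{\mathcal D}\cup\mathbf X})\big].$$
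The grid-functional KL divergence used in [1] averages $\mathcal D_n$ over a geometric $n$. When $p$ is the posterior, $\mathcal D_n[q\|p]$ is the gap between the log evidence and the corresponding ELBO. Once $n$ reaches the measurement number, closing this gap recovers the whole process.

**Proposition 1** (Consistency). *Let $p$ be a BNN and $n\ge\max(N(p),2)$. Let $q_1,q_2,\dots$ be jointly measurable processes with $\mathcal D_n[q_t\|p]\to0$. Then for every $k$, the law of $(\mathbf X,\mathbf f^{\mathbf X})$ with $\mathbf X\sim\mathcal U(\mathcal T)^k$ under $q_t$ converges weakly to its law under $p$. This remains true if $\mathcal D_n$ is computed after adding Gaussian white noise of the same variance to both processes.*

All proofs are in Appendix A.

## 4 Measurement numbers of ReLU networks

### 4.1 One hidden layer

**Proposition 2** (Upper bound). *Let $p$ be any $(m,1)$-BNN, in any dimension $d$. Then: i) $N(p)\le3m+3$; ii) any $(m,1)$-BNN that agrees with $p$ on $2m+2$ points equals $p$.*

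The starting observation is that, in law, a full gradient costs only two measurement points. Each directional derivative is a limit of two-point statistics, and the Cramér–Wold theorem [8] assembles all the directions.

Gradients reveal the hyperplanes along which a candidate network bends. We check the candidate by placing the points next to those hyperplanes. The difficulty is that marginals are taken at fixed points, whereas the hyperplanes are random. We handle this by summing over a countable family of locations, with weights that depend on the observed gradients.

**Proposition 3** (Lower bound). *Let $p$ be an $(m,1)$-BNN with a positive density. Then: i) some $(m,1)$-BNN $q\ne p$ agrees with $p$ on $m$ points, so $N(p)\ge m+1$; ii) if the convex hull of $\mathbf X_{\mathcal D}$ is not all of $\mathcal T$, some $(m,1)$-BNN $q\neq p$ has $\mathcal D_{m-1}[q\|p]=0$.*

By part ii), with fewer than $m$ extra points, a wrong posterior attains an ELBO equal to the log evidence, however large the training set is. So no fixed $n$ serves all widths, as [1] asserts. For a given width, a fixed $n$ does serve.

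In one dimension, the lower bound is within one of the truth when the competitor is a light-tailed BNN. Let $\|f\|^2=f(0)^2+\int_0^1f'^2$.

**Proposition 4.** *Let $\mathcal T=[0,1]$. Let $p,q$ be $(m,1)$-BNNs under which $\mathbb Ee^{\eta\|f\|}<\infty$ for some $\eta>0$. If they agree on $m+2$ points, then $p=q$.*

Gaussian weights satisfy this moment condition, as do their perturbations constructed in Proposition 3.

**Remark.** The network in Figure 1 of [1] has one hidden layer of 50 units. With Gaussian weights, its measurement number lies between 51 and 153. The sampler of [1] is geometric with parameter $1/2$. It therefore draws enough points to detect the wrong posterior of Proposition 3 ii) with probability at most $2^{-49}$.

### 4.2 Deep networks on a ball

**Proposition 5.** *Let $\mathcal T$ be a Euclidean ball and $L\ge2$. There are absolute constants $c,C>0$ such that:*

*i) $N_{m,L}(\mathcal T)\le CL^2m^2\log(Lm)$;*

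*ii) if $d\ge2$, every $(m,L)$-BNN with a positive density has $N(p)\ge m^2/2$;*

*iii) if $m\ge246$ and $L\ge33$, then $N_{m,L}(\mathcal T)\ge cL^2m^2\log m$.*

For Gaussian weights, a second hidden layer thus raises the measurement number from linear to quadratic in $m$, up to a logarithm. Parts i) and iii) match up to constants when $L$ is at most polynomial in $m$.

### 4.3 Deep networks on a cube

The proof of Proposition 5 i) uses the fact that orthogonal projections map a ball into itself. In [1], measurement points are drawn from a box, and there the conclusion fails.

**Proposition 6.** *i) For every convex $\mathcal T$, $N_{m,L}(\mathcal T)\le2^{Cm^2L}$ with an absolute constant $C$. ii) For $m\ge4$ and $L\ge2$,*
$$N_{m,L}([0,1]^d)\ge\tfrac14\min(d,2^L).$$

A deep narrow network can isolate exponentially many affinely independent corners of a cube. A single first-layer unit can then switch a bump on or off at each corner. This lower bound, like Proposition 5 iii), uses a specially chosen weight distribution.

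The exponential cost can be avoided by drawing the measurement points from a ball that contains the cube. The law on the ball determines the law on the cube, and Proposition 5 i) applies.

## 5 Related Works

**Function-space inference.** Sun et al. [2] show that two points suffice when both processes are Gaussian. Burt et al. [4] give cases where the functional KL divergence is infinite, and study finite measurement sets in linear regression. Ma and Hernández-Lobato [1] prove validity for unbounded $n$. None of these bounds the number of points needed for a BNN.

**Identifiability of priors.** The closest results are those of Yang, Hanneke and Carbonell. They show that priors on a class of VC dimension $V$ are distinguished by $V$ labelled examples [5], and extend this to bounded real-valued classes through the pseudo-dimension [6]. Together with [7], this gives the middle column of Table 1. That route cannot remove $d$. Our Lemma 3 is a conditional form of their principle, proved by the polynomial argument for Sauer's lemma [9]. Vandermeulen and Scott [10] identify finite mixtures from grouped samples, with a group size that grows with the number of components.

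**Identifying one network.** Reading neurons off from jumps of the gradient is a known technique [11, 12]. Identification from finitely many inputs is studied in [13, 14]. These works query one fixed network. Here the network is random, and only its marginals at prescribed inputs are available. Ferko and Mutchler [15] use the rigidity of finite-width networks to show that they cannot reproduce the correlation functions of certain field theories.

## 6 Conclusion

A ReLU BNN is determined by its marginals on a fixed number of points, and this number can be bounded independently of the input dimension. It is linear in the width for one hidden layer, polynomial for deep networks on a ball, and in the worst case exponential in the depth on a cube. We have not determined the exact constant for one hidden layer, and Proposition 1 gives no rate of convergence. Both are natural next questions.

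# Appendix

## A Proof of Theoretical results

### A.1 Proof of Proposition 1

By data processing and Pinsker's inequality, the law of $(\mathbf x_i,f(\mathbf x_i))_{i\le n}$ converges in total variation. If noise was added, dividing the characteristic functions by the Gaussian factor gives weak convergence without the noise.

Take an infinite i.i.d. uniform sequence $(\mathbf x_i)$. The laws of $(\mathbf x_i,f(\mathbf x_i))_{i\ge1}$ under $q_t$ are tight. Let $(\mathbf x_i,y_i)_{i\ge1}$ be a subsequential limit. Any $n$ of these pairs have the same law as under $p$. They are also independent of the remaining inputs, since independence survives weak limits.

Hence, for almost every input sequence, the conditional law of $(y_i)$ is a process on the dense set $\{\mathbf x_i\}$ that agrees with $p$ on $n$ points. Since $n\ge2$ and $p$ has continuous paths, this process is uniformly continuous in probability. It extends to a process on $\mathcal T$ that agrees with $p$ on $n$ points, and so equals $p$. Every subsequential limit is therefore the law under $p$. $\square$

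### A.2 Proof of Proposition 2

Here and in A.5, processes and BNNs may be finite measures of any total mass. This lets us subtract a common part from $p$ and $q$. Agreement on $n$ points includes equality of the total masses.

An interior point $\mathbf z$ is *regular* for a BNN $p$ if $p$-almost every $f$ is affine near $\mathbf z$. By Fubini's theorem, almost every point is regular. Fix an enumerated, countable, dense set $Z$ of regular points. The *germ* $J_{\mathbf z}$ is the affine function that equals $f$ near $\mathbf z$.

**Lemma 1** (A germ costs two points). *Let a process $q$ agree with a BNN $p$ on $n\ge4$ points. Then random affine functions $J_{\mathbf z}$, $\mathbf z\in Z$, can be defined under $q$ such that, whenever $2k+l\le n$, the vector*
$$(J_{\mathbf z_1},\dots,J_{\mathbf z_k},f(\mathbf x_1),\dots,f(\mathbf x_l))$$
*has the same law under $p$ and $q$.*

**Proof.** Put $Q_\epsilon(\mathbf v)=(f(\mathbf z+\epsilon\mathbf v)-f(\mathbf z))/\epsilon$ for small real $\epsilon\ne0$. Under $p$, both
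$$Q_\epsilon(\mathbf v)-Q_{\epsilon'}(\mathbf v)\quad\text{and}\quad Q_\epsilon(\mathbf v+\mathbf v')-Q_\epsilon(\mathbf v)-Q_\epsilon(\mathbf v')$$
tend to zero in measure as $\epsilon,\epsilon'\to0$. They involve at most four points, so the same holds under $q$.

Thus $Q_\epsilon(\mathbf v)$ has a limit in $q$-measure that is additive in $\mathbf v$. The limit is homogeneous because $Q_\epsilon(\lambda\mathbf v)=\lambda Q_{\lambda\epsilon}(\mathbf v)$. It therefore equals $\mathbf v\cdot G_{\mathbf z}$ for a random vector $G_{\mathbf z}$. Set $J_{\mathbf z}(\mathbf x)=f(\mathbf z)+G_{\mathbf z}\cdot(\mathbf x-\mathbf z)$.

A linear functional of the vector in the statement has the form
$$\sum_{i\le k}\big(t_if(\mathbf z_i)+\mathbf v_i\cdot G_{\mathbf z_i}\big)+\sum_{j\le l}s_jf(\mathbf x_j).$$
It is a limit in measure of statistics of $2k+l$ points, so it has the same law under $p$ and $q$. The Cramér–Wold theorem finishes the proof. $\square$

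Using $(-h)_+=h_+-h$, every $(m,1)$-network can be written on $\mathcal T$ as
$$f=A+\sum_{j=1}^r a_j(h_j)_+,\qquad r\le m.$$
Here $A$ and $h_j$ are affine, $|\nabla h_j|=1$ and $a_j\ne0$. The hyperplanes $H_j=\{h_j=0\}$ are distinct and meet the interior of $\mathcal T$. We call them the *kinks* of $f$. They are determined by $f$, since their union is where $f$ is not differentiable.

Suppose that $p$ is carried by functions with at most $r$ kinks. We will remove from both $p$ and $q$ the part of $p$ with exactly $r$ kinks. Doing this for $r=m,m-1,\dots,0$ exhausts $p$. Since the total masses are equal, it also exhausts $q$, and so $q=p$.

**Step 1: local coordinates.** Let $g^*$ have exactly $r$ kinks. Choose $\mathbf z_0\in Z$ on none of them, and orient them so that $h_j(\mathbf z_0)<0$.

Order the kinks as follows. Given $H_1,\dots,H_{j-1}$, take a segment from $\mathbf z_0$ to an interior point beyond some remaining kink, avoiding all pairwise intersections of kinks. Let $H_j$ be the first remaining kink that it meets. Let $B_j\subset\mathcal T$ be a small open ball around the meeting point. Then:

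- $B_j$ meets $H_j$, and $\bar B_j$ meets no other kink;
- $h_k<0$ on $\bar B_j$ for every $k>j$.

Let $O$ be the set of functions $g=A+\sum a_j(h_j)_+$ whose parameters lie in a small open neighbourhood of those of $g^*$. Take it small enough that these properties persist, together with $a_j\ne0$, $h_j(\mathbf z_0)<0$, and the sign of $h_k$ on $B_j$ for $k\neq j$.

The germs of $g\in O$ at $\mathbf z_0$ and on $B_j\cap\{h_j>0\}$ are
$$\ell_0=A,\qquad \ell_j=A+\sum_{k<j}\alpha_{jk}a_kh_k+a_jh_j,\tag{1}$$
with constants $\alpha_{jk}\in\{0,1\}$. The germ on $B_j\cap\{h_j<0\}$ is $\ell_j-a_jh_j$. The system (1) is triangular, so the *code* $\ell(g)=(\ell_0,\dots,\ell_r)$ determines $g\in O$ continuously.

After shrinking $O$, there is a finite set $\mathbf Y_0$ whose values determine $g\in O$. Indeed, take $d+1$ affinely independent points in each of the $r+1$ regions used in (1). By the Lindelöf property, countably many such sets $O$ cover the functions with exactly $r$ kinks.

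**Step 2: a randomized test.** Given $g\in O$ and $\epsilon>0$, draw independent points $\xi_j$ uniformly from $H_j\cap B_j$. Let $\mathbf x_j^\pm$ be the first point of $Z\cap B_j$ within distance $\epsilon$ of $\xi_j$ at which $\pm h_j>0$. This defines a distribution $\pi_\epsilon(g,\cdot)$ on $Z^{2r}$ that is measurable in $g$.

Say that $f$ *passes* $(g,\mathbf x)$ if
$$J_{\mathbf z_0}=\ell_0(g),\qquad J_{\mathbf x_j^+}=\ell_j(g),\qquad f(\mathbf x_j^-)=g(\mathbf x_j^-)\quad(1\le j\le r).$$
Let $w_\epsilon(f,g)\in[0,1]$ be the probability of passing when $\mathbf x\sim\pi_\epsilon(g,\cdot)$. We claim that, for $f$ with at most $r$ kinks,
$$\lim_{\epsilon\to0}w_\epsilon(f,g)=1[f=g].\tag{2}$$

Clearly $g$ passes its own tests. For the converse, note that almost surely no kink of $f$ other than $H_j$ contains $\xi_j$. Suppose that $H_j$ is not a kink of $f$. Then $f$ is affine near $\xi_j$. For small $\epsilon$, passing would give
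$$f(\mathbf x_j^-)=\ell_j(\mathbf x_j^-)=g(\mathbf x_j^-)+a_jh_j(\mathbf x_j^-)\ne g(\mathbf x_j^-),$$
which is a contradiction. So passing for small $\epsilon$ forces the kinks of $f$ to be exactly $H_1,\dots,H_r$. Then $f=A'+\sum a_j'(h_j)_+$, and (1) gives $f=g$. Bounded convergence proves (2).

Such an $f$ has at most $2^r$ distinct germs. Hence $w_\epsilon(f,\cdot)$ vanishes outside a set of at most $2^{r(r+1)}$ functions $g$, and this set does not depend on $\epsilon$.

**Step 3: proof of i).** Let $q$ agree with $p$ on $3m+3$ points. Fix $\mathbf y\in\mathcal T$ and a bounded measurable $\Phi\ge0$ on $O\times\mathbb R$.

For a given $\mathbf x$, the function $f$ can pass $(g,\mathbf x)$ only if $g$ has code $(J_{\mathbf z_0},J_{\mathbf x_1^+},\dots,J_{\mathbf x_r^+})$. Call this function $g_{\mathbf x}$ when it exists. Then
$$\sum_{g\in O}w_\epsilon(f,g)\Phi(g,f(\mathbf y))=\sum_{\mathbf x\in Z^{2r}}1[f\text{ passes }(g_{\mathbf x},\mathbf x)]\,\pi_\epsilon(g_{\mathbf x},\mathbf x)\,\Phi(g_{\mathbf x},f(\mathbf y)).$$
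Each term on the right is a nonnegative function of $r+1$ germs and $r+1$ values at fixed points. By Lemma 1, it has the same integral under $p$ and $q$. Applying (2) and dominated convergence under $p$, we obtain
$$\lim_{\epsilon\to0}\int\sum_{g\in O}w_\epsilon(f,g)\Phi(g,f(\mathbf y))\,q(df)=\int_O\Phi(g,g(\mathbf y))\,p(dg).\tag{3}$$

Let $\mathbf Y\supset\mathbf Y_0$ be finite and let $S\subset\mathbb R^{\mathbf Y}$ be Borel. At most one $g\in O$ equals $f$ on $\mathbf Y$, and $w_\epsilon\le1$. Therefore
$$\sum_gw_\epsilon(f,g)1[\mathbf g^{\mathbf Y}\in S]\le1[\mathbf f^{\mathbf Y}\in S]+\sum_{\mathbf y\in\mathbf Y}\sum_gw_\epsilon(f,g)1[g(\mathbf y)\ne f(\mathbf y)].$$
Integrate against $q$ and apply (3). The last term tends to zero, so
$$p(f\in O,\ \mathbf f^{\mathbf Y}\in S)\le q(\mathbf f^{\mathbf Y}\in S).$$
Thus $p|_O\le q$ on cylinder sets, and hence on all measurable sets.

The measures $p-p|_O$ and $q-p|_O$ are nonnegative and still agree on $3m+3$ points. Repeat the argument for them with the next set $O$ of the countable cover. In the limit we have removed the whole part of $p$ with exactly $r$ kinks, as required.

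**Step 4: proof of ii).** Now both measures are carried by functions with at most $r$ kinks. Take $Z$ regular for both. Replace the indicator of passing by
$$1[J_{\mathbf z_0}=\ell_0]\prod_{j=1}^r\Big(1[J_{\mathbf x_j^+}=\ell_j]-1[J_{\mathbf x_j^-}=\ell_j]\Big).$$
This equals one when $f=g$. For $f\ne g$ there are two cases.

- Some $H_j$ is not a kink of $f$. Then the $j$-th factor almost surely vanishes for small $\epsilon$.
- We have $f=A'+\sum a_j'(h_j)_+$. If $A'\ne A$, the first indicator vanishes. Otherwise let $j$ be the first index with $a'_j\ne a_j$. The germs of $f$ at $\mathbf x_j^\pm$ are $\ell_j+(a_j'-a_j)h_j$ and $\ell_j-a_jh_j$. Neither equals $\ell_j$.

So (2) still holds, with the same domination.

Expand the product into $2^r$ terms. In each term, $r+1$ germs determine $g$, and no further values are used. The argument for (3), with $\Phi$ depending only on $g$, therefore needs only $2r+2$ points. Taking the limit under both measures gives $\int_O\Phi\,dp=\int_O\Phi\,dq$.

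Hence $p$ and $q$ have the same part with exactly $r$ kinks. Remove it and continue with $r-1$. $\square$

### A.3 Proof of Proposition 3

**Lemma 2** (Invisible perturbations). *Let $\Theta\subset\mathbb R^P$ be a compact box with nonempty interior. Let $f_\theta(\mathbf x)$ be a maximum of finitely many affine functions of $\theta$ whose coefficients are affine in $\mathbf x\in\mathbb R^e$. If $n(e+1)<P$, there is a nonzero polynomial $R$ such that, for all $\mathbf x_1,\dots,\mathbf x_n$, the image of $R(\theta)1_\Theta\,d\theta$ under $\theta\mapsto(f_\theta(\mathbf x_j))_{j\le n}$ is zero. In particular, $\int_\Theta R=0$.*

**Proof.** Put $s=n(e+1)$. For $\zeta=(\mathbf x_j,y_j)_{j\le n}\in\mathbb R^s$, let
$$\Theta_\zeta=\{\theta\in\Theta:f_\theta(\mathbf x_j)\le y_j\text{ for all }j\},\qquad F_R(\zeta)=\int_{\Theta_\zeta}R.$$
We need $R\neq0$ with $F_R\equiv0$.

The set $\Theta_\zeta$ is a polytope, defined by a fixed finite list of inequalities with coefficients affine in $\zeta$. If it has no interior, then $F_R(\zeta)=0$. Otherwise triangulate it using its vertices, and order the vertices of each simplex positively. For each vertex of each simplex, record $P$ constraints that determine it. There are finitely many possible records, and they divide these $\zeta$ into finitely many classes.

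Within a class, Cramer's rule expresses the vertices as fixed rational functions of $\zeta$, with a common nonvanishing denominator $\Delta(\zeta)$. If $\deg R\le k$, the integral of $R$ over a positively oriented simplex is a polynomial of degree at most $k+P$ in its vertices. So on each class, $\Delta^{k+P}F_R$ is a polynomial in $\zeta$ of degree $O(k)$.

The linear map $R\mapsto F_R$ on polynomials of degree at most $k$ thus has rank $O(k^s)$. Its domain has dimension at least $k^P/P!$. Since $s<P$, it has a nonzero kernel for large $k$. $\square$

**Proof of i).** Where all $a_k>0$, use the coordinates $(\mathbf a,\theta)$, with $\theta=(\mathbf u_1,\dots,\mathbf u_m,c)$ and $\mathbf u_k=a_k(\mathbf w_k,b_k)$. The network becomes
$$f_\theta(\mathbf x)=\max_{I\subset\{1,\dots,m\}}\Big(c+\sum_{k\in I}\mathbf u_k\cdot(\mathbf x,1)\Big).$$
Take a small box $\Theta$ around a parameter with $m$ distinct kinks. The map $\theta\mapsto f_\theta$ is injective on $\Theta$. Indeed, the function determines its kinks and gradient jumps, and the small box fixes their labels and orientations.

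Since $P=m(d+1)+1$, Lemma 2 applies with $e=d$ and $n=m$. The density of $(\mathbf a,\theta)$ is bounded below on $[1,2]^m\times\Theta$. Add $\eta R(\theta)$ to it on this set, for small $\eta>0$. The result is a probability density whose BNN $q$ agrees with $p$ on $m$ points. By injectivity, $q\ne p$.

**Proof of ii).** Some interior point of $\mathcal T$ lies outside the convex hull of $\mathbf X_{\mathcal D}$. We can therefore choose $m$ distinct kinks with every unit strictly inactive on $\mathbf X_{\mathcal D}$.

Apply Lemma 2 to a small box of vectors $(\mathbf u_1,\dots,\mathbf u_m)$ around this choice, with $c=0$, $P=m(d+1)$ and $n=m-1$. Add $\eta R(\mathbf u)$ to the density where $\mathbf u$ is in the box, $\mathbf a\in[1,2]^m$ and $c\in[0,1]$.

For each fixed $c$, all values on $\mathbf X_{\mathcal D}$ equal $c$, and the other values are merely shifted by $c$. So the marginal on $\mathbf X_{\mathcal D}$ together with any $m-1$ further points is unchanged. As before, $q\ne p$. $\square$

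### A.4 Proof of Proposition 4

Work in the Hilbert space with inner product $\langle f,g\rangle=f(0)g(0)+\int_0^1f'g'$. If $g$ has at most $m$ kinks, then $\langle f,g\rangle$ is a linear combination of the values of $f$ at $0$, $1$ and those kinks. Hence $\int\langle f,g\rangle^k\,(p-q)(df)=0$ for every $k$.

As in the usual computation for kernel mean embeddings, integrating over $g$ against $p-q$ gives
$$\Big\|\int f^{\otimes k}\,(p-q)(df)\Big\|^2=0.$$
Point evaluations are continuous, so all mixed moments of function values agree. The exponential moment makes these moments determine the marginals. $\square$

### A.5 Proof of the upper bounds in Propositions 5 and 6

**Lemma 3** (Conditioning on germs). *Let $q$ agree with a BNN $p$ on $n\ge\max(4,2k+V+1)$ points. Let $J=(J_{\mathbf z_1},\dots,J_{\mathbf z_k})$, and let $E$ be an event determined by $J$. Suppose that, $p$-almost everywhere on $E$, the function $f$ lies in a class $\mathcal C(J)$ of pseudo-dimension at most $V$. Then $p|_E=q|_E$.*

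**Proof.** Take finitely many pairs $(\mathbf y_i,t_i)$ and put $\chi_i=1[f(\mathbf y_i)>t_i]$. By Lemma 1, $J$ has the same law under $p$ and $q$. Moreover, for almost every value of $J$, any $V+1$ of the $\chi_i$ have the same conditional law under both. Fix a typical value of $J$ in $E$.

For each set $I$ of $V+1$ indices, some binary pattern on $I$ is not realized by $\mathcal C(J)$. This pattern has conditional probability zero under $p$, and hence under $q$. Its indicator is $\pm\prod_{i\in I}\chi_i$ plus terms of lower degree.

These relations reduce every polynomial in $\chi$ to one of degree at most $V$, almost surely under both conditional laws. Such polynomials have equal expectations, so the conditional laws of $\chi$ coincide. Integrating over $E$ proves the claim. $\square$

Call an affine function a *piece* of $f$ if it equals $f$ on a nonempty open subset of $\mathcal T$. Almost surely, every piece is the germ at some point of $Z$. Let $U_f$ be the span of the gradients of the pieces. It lies in the row space of the first weight matrix, so $\dim U_f\le m$.

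**Proof of Proposition 5 i).** Centre the ball at the origin. Let $\Pi$ be the orthogonal projection onto $U_f$. The function $f$ is Lipschitz with gradient in $U_f$ almost everywhere, and $\Pi\mathcal T\subset\mathcal T$. Hence $f=f\circ\Pi$ on $\mathcal T$.

Given $U_f$, the function $f$ is therefore an $(m,L)$-network in at most $m$ known coordinates. By [7], this class has pseudo-dimension at most $V=O(L^2m^2\log(Lm))$.

Let $q$ agree with $p$ on $2m+V+1$ points, and suppose that $\dim U_f\le r$ almost everywhere under $p$. For $(\mathbf z_1,\dots,\mathbf z_r)\in Z^r$, let $E$ be the event that the gradients of the germs at these points are linearly independent. Under $p$, on $E$, they span $U_f$. Lemma 3 gives $p|_E=q|_E$.

Remove these common parts, one tuple at a time. What remains of $p$ has $\dim U_f\le r-1$. Descending from $r=m$ to $r=0$, where $E$ is the whole space, gives $q=p$. $\square$

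**Proof of Proposition 6 i).** A network has at most $K=2^{mL}$ pieces. Use the same descent on the number $r$ of pieces, with $E$ the event that the $r$ germs are distinct. On $E$, all pieces of $f$ are known.

There are fewer than $K^2$ hyperplanes on which two pieces are equal, and their normals span at most $m$ dimensions. They cut the interior of $\mathcal T$ into at most $K^{2m}$ convex cells. By continuity, $f$ equals a single piece on each cell.

So at most $K^{K^{2m}}$ functions are possible, and their pseudo-dimension is at most $K^{2m}\log_2K$. Lemma 3 gives $N(p)\le2K+mLK^{2m}+1$. $\square$

### A.6 Proof of the lower bounds in Propositions 5 and 6

**Proof of Proposition 5 ii).** Choose first-layer pre-activations $h_1,\dots,h_m$ whose zero sets meet the interior of the ball, and whose caps $C_j=\mathcal T\cap\{h_j\ge0\}$ are disjoint. Keep all units in layers $3,\dots,L$ strictly active by giving them large biases. Choose the later weights so that
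$$f=c+\sum_{i=1}^ma_i\Big(\sum_{j=1}^mw_{ij}(h_j)_++b_i\Big)_+$$
with effective coefficients $a_i>0$. Take $b_i<0$ and $w_{ij}>0$ such that, for each $j$, the numbers $-b_i/w_{ij}$ are distinct and lie in $(0,\max_{\mathcal T}h_j)$.

These conditions persist on a small box $\Omega\times\Theta_1\times\dots\times\Theta_m$. Here $\Theta_j$ contains the column $(w_{ij})_i$, and $\Omega$ contains all other weights.

Fix $\omega\in\Omega$. Outside the caps, $f$ does not depend on $w$. On $C_j$, it depends on $w$ only through column $j$, and it determines that column. It depends on $\mathbf x\in C_j$ only through the scalar $h_j(\mathbf x)$.

Lemma 2, with $e=1$ and $P=m$, gives a nonzero polynomial $R_{j,\omega}$ that is invisible to any $\lceil m/2\rceil-1$ points of $C_j$. Normalize it to have supremum norm one on $\Theta_j$. It can be chosen measurably in $\omega$: invisibility is the vanishing of Fourier transforms at rational arguments, which is a countable family of linear conditions continuous in $\omega$.

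Let $\mu_\omega\ne0$ be the image of $\prod_jR_{j,\omega}\,dw$ in function space. Any set of fewer than $m\lceil m/2\rceil$ points has at most $\lceil m/2\rceil-1$ points in some cap. By the product structure, the marginal of $\mu_\omega$ on that set is zero.

A countable family of cylinder sets determines measures on continuous functions. So some cylinder set $S$ has $\mu_\omega(S)\ne0$ for a set of $\omega$ of positive measure. For small $\eta>0$, add $\eta\operatorname{sign}(\mu_\omega(S))\prod_jR_{j,\omega}$ to the weight density on the box. The resulting BNN $q$ agrees with $p$ on $m\lceil m/2\rceil-1$ points, and $q(S)>p(S)$. $\square$

The remaining two bounds use the classical parity example of limited independence.

**Lemma 4** (Switchable bumps). *Let $\delta\ge0$ be continuous on $\mathcal T$, and let its zero set be a disjoint union of nonempty compact sets $V_1,\dots,V_K$. For each $b\in\{0,1\}^K$, let $\gamma_b$ be continuous, with $\gamma_b\le-1$ on $V_j$ if $b_j=1$ and $\gamma_b\ge1$ on $V_j$ if $b_j=0$. If*
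$$f_b=\big(\epsilon-\delta-(\gamma_b)_+\big)_+$$
*is an $(m,L)$-network for all $b$ and all $\epsilon>0$, then $N_{m,L}(\mathcal T)\ge K$.*

**Proof.** For small $\epsilon<1/2$, the set $\{\delta<\epsilon\}$ lies in disjoint neighbourhoods of the $V_j$, on each of which every $\gamma_b$ keeps its sign and has absolute value above $1/2$. Then $f_b=\sum_jb_j\beta_j$ for nonzero functions $\beta_j$ with disjoint supports.

Let $b$ be uniform on the strings of even parity under $p$, and on those of odd parity under $q$. Any $K-1$ points see at most $K-1$ bits, and these are uniform under both laws. Yet $p\ne q$. $\square$

Let $\Lambda(s)=2s_+-4(s-\frac12)_+$ on $[0,1]$, and let $\Lambda^k$ be its $k$-fold composition. Then $\Lambda^k$ has $2^k$ linear pieces, and its zeros are the multiples of $2^{1-k}$. We also use the fact that one unit with a large bias can carry a bounded scalar through a layer.

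**Proof of Proposition 5 iii).** We use the main theorem of [16], in one dimension. For positive integers $M,H$, put $Q=M^2H^2\log_3(M+2)$. Then every $\lambda$-Lipschitz function on $[0,1]$ is within $131\lambda/Q$, in the supremum norm, of a ReLU network of width $81(M+2)$ with $11H+20$ hidden layers.

Take the largest $M$ and $H$ with $82(M+2)\le m$ and $11H+22\le L$. Then $Q$ is of order $L^2m^2\log m$. We may assume $Q\ge524$, since otherwise the claim is trivial. Let $2^{k-1}$ be the largest power of two not exceeding $Q/524$.

Rescale the first input coordinate to $s\in[0,1]$ and set $\delta=\Lambda^k(s)$. Prescribe the value $-2$ or $2$ at each of the $2^{k-1}+1$ zeros of $\Lambda^k$, according to $b$. The piecewise linear interpolant is $2^{k+1}$-Lipschitz. So [16] provides a network $\gamma_b$ within distance one of it.

One layer of $M+2$ units computes any $\Lambda^i$ with $2^i\le M+2$. The largest such $i$ has $2^i\ge\sqrt{M+2}$. Since $2^k\le Q\le(M+2)^{3+2H}$, the function $\delta$ needs at most $6+4H$ such layers.

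Compute $\delta$ and $\gamma_b$ in parallel, and use two more layers to form $f_b$. Lemma 4 gives $N_{m,L}(\mathcal T)>2^{k-1}>Q/1048$. $\square$

**Proof of Proposition 6 ii).** The case $d=1$ is trivial. Otherwise let $k=\min(L-1,\lfloor\log_2d\rfloor)$ and $D=2^k$. Put
$$s=\sum_{i\le D}x_i,\qquad t=\sum_{i\le D}(2i-1)x_i+\sum_{i>D}x_i.$$
For given $s$, the form $t$ is uniquely minimized on the cube by filling the coordinates in order. The minimum $\psi(s)$ is the piecewise linear interpolant of $s^2$ at the integers. By Yarotsky's identity [17],
$$\psi(s)=Ds-D^2\sum_{i=1}^k4^{-i}\Lambda^i(s/D).$$

Define
$$\delta=t-\psi(s)+\Lambda^k(s/D)\ge0.$$
It vanishes exactly at the vertices $(1,\dots,1,0,\dots,0)$ that have an even number, at most $D$, of ones. These $D/2+1$ vertices are affinely independent, so each $\gamma_b$ can be taken affine.

It remains to build $f_b$. The first layer computes the four units $(s/D)_+$, $(s/D-\frac12)_+$, $t_+$ and $(\gamma_b)_+$. In each of the layers $2,\dots,k$, two units compute the next iterate of $\Lambda$, and one carries the running sum for $\delta+(\gamma_b)_+$. Layer $k+1\le L$ outputs $f_b$, and any further layers carry it unchanged.

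Lemma 4 now gives
$$N_{m,L}([0,1]^d)\ge2^{k-1}+1\ge\tfrac14\min(d,2^L).\qquad\square$$
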